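\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sine}{\mathrm{Sine}}

\begin{document}

\title{On Wigner--Dyson Statistics as a Consequence of the Independence of Levels and Widths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The statistical theory of resonance scattering takes the residues (widths) of the Wigner $K$-matrix to be i.i.d.\ and independent of its poles (levels). We show that this assumption, made for just two boundary conditions, determines the laws of both. Let $K$ be a random meromorphic Herglotz function with $K(iy)\to i$ as $y\to\infty$, and let the assumption hold before and after one fixed rank-one perturbation. Then, up to scale, either $K$ is a shifted tangent, or for some $\beta>0$ the levels form the $\Sine_\beta$ process and the widths are $\chi^2_\beta$ distributed. No stationarity, moment or smoothness condition is needed. For two or more channels, with rank-one residues having no zero entries, the same hypothesis in each channel forces Gaussian amplitudes and GOE or GUE level statistics. The proof combines an analysis of nearly degenerate levels with a maximum principle for averages of fractional powers of characteristic polynomials.
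\end{abstract}

\section{Motivations, background and results}

\subsection{Introduction}

The aim of this article is to classify the random functions
\begin{equation}\label{K}
K(z)=i+\lim_{y\to\infty}\sum_{n\in\mathbb Z}w_n\left(\frac1{\lambda_n-z}-\frac1{\lambda_n-iy}\right),\qquad w_n>0,
\end{equation}
whose residues are i.i.d.\ and independent of the poles for more than one boundary condition.

Following Wigner, we call a meromorphic function an \emph{$R$-function} if it is real on the real axis and has positive imaginary part in the upper half-plane. We call it \emph{normalised} if $K(iy)\to i$ as $y\to+\infty$ (almost surely, when $K$ is random). By Nevanlinna's representation a normalised $R$-function has the form \eqref{K}. Its poles $\dots<\lambda_0<0\le\lambda_1<\dots$ are the \emph{levels}, and the $w_n$ are the \emph{widths}. Such functions arise as bulk scaling limits of a resolvent entry $e^*(H-z)^{-1}e$, which up to sign is the one-channel $K$-matrix. The widths then come from the intensities $|e^*\psi_n|^2$ of the eigenvectors, and the normalisation is that of perfect coupling.

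A change of the boundary condition in the channel replaces $K$ by another normalised $R$-function,
\begin{equation}\label{Kt}
K^t=\frac{1+tK}{t-K},\qquad t\in\R .
\end{equation}
For a resolvent entry, the poles of $K^t$ are eigenvalues of the rank-one perturbation $H-t^{-1}ee^*$. For $t=0$ they are eigenvalues of the compression of $H$ to $e^\perp$.

We say that a random $R$-function has \emph{independent widths} if the $w_n$ are i.i.d.\ and independent of the sequence $(\lambda_n)$. Nothing is assumed about the law of either sequence. We shall prove that if both $K$ and one $K^t$ have independent widths then, unless the spectrum is equidistant, the levels obey Wigner--Dyson statistics with some $\beta>0$ and the widths obey the corresponding Porter--Thomas law. A second channel restricts $\beta$ to the values $1$ and $2$.

\subsection{Motivations and Background.}

The question is connected with several lines of work.

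\begin{itemize}
\item \textbf{Statistical $R$-functions.} Wigner introduced these objects in 1951 \cite{W1,W2}. Since the surface on which the boundary condition is imposed is arbitrary, he asked whether the laws of spacings and widths depend on such choices. His analysis left the laws themselves undetermined. They were later supplied by random matrix models and by the hypothesis of Gaussian amplitudes \cite{PT}. Theorem \ref{T1} shows that, for independent widths, insensitivity to the boundary condition fixes them up to one parameter and a scale.

\item \textbf{The $K$-matrix and half-integer powers.} A diagonal entry of the $K$-matrix is Cauchy distributed for very general spectra \cite{AW}, so its law says little about the levels. Fyodorov and Nock \cite{FN}, in connection with Brouwer's matrix Cauchy law \cite{Bro}, wrote the characteristic function of the whole $K$-matrix as a GOE average of a product of ratios of square roots of characteristic polynomials. They evaluated the case that gives the law of an off-diagonal entry. We use such averages in the opposite direction: the ratios are bounded, and their joint moments determine the level statistics. The principle that the laws for all numbers of channels encode the spectrum is familiar from the ergodic decomposition of Hua--Pickrell measures \cite{BO,AN}.

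\item \textbf{Invariance of the $\beta$-ensembles.} The converse half of Theorem \ref{T1} is essentially known. Killip and Nenciu \cite{KN} showed that the circular $\beta$-ensemble with Dirichlet weights has independent rotation invariant Verblunsky coefficients. Najnudel and Vir\'ag \cite{NV} showed that the level sets of the Stieltjes transform of $\Sine_\beta$, taken with gamma weights, are again $\Sine_\beta$.

\item \textbf{Characterisations of $\Sine_\beta$.} The process is characterised by its loop equations, as shown in \cite{BH} for rational $\beta$ and in \cite{LE} for all $\beta$. It is also the only stationary solution of its Dobrushin--Lanford--Ruelle equations under a finite energy condition \cite{Ass}. Closest in spirit to our work are the proofs of bulk universality for random regular graphs \cite{HHW,OAI}, which derive GOE statistics from Gaussian moments of eigenvectors together with a finite-rank symmetry. In each of these results the value of $\beta$, or the Gaussian law, is an input. Here both are part of the conclusion.

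\item \textbf{Characterisations by independence.} The Gaussian ensembles can be derived from independence of the matrix entries and rotation invariance \cite{PR}, but these assumptions concern the entire Hamiltonian. Ours concern only the spectral data seen from the channels. We use two classical results. \emph{Lukacs' theorem} \cite{Luk}: if $X,Y$ are independent, positive and non-degenerate, and $X+Y$ is independent of $X/Y$, then both are gamma distributed. \emph{The Darmois--Skitovich theorem} \cite{KLR}: if two linear forms in two independent real variables are independent, and all four coefficients are non-zero, then both variables are Gaussian, possibly degenerate.
\end{itemize}

\subsection{The results.}

Let $\Sine_\beta$ be the bulk limit of the circular $\beta$-ensemble \cite{KS}, scaled to density $1/\pi$. It is a simple stationary point process, and it coincides with the bulk limit of the Gaussian $\beta$-ensemble \cite{Nak,VV}, that is, of the GOE for $\beta=1$ and of the GUE for $\beta=2$. Let $\mathcal K_\beta$ be the normalised random $R$-function with levels $\Sine_\beta$ and independent widths distributed as $\chi_\beta^2/\beta$, the gamma law of shape $\beta/2$ and mean $1$. In Appendix \ref{appB} we check that $\mathcal K_\beta$ exists and that $\mathcal K_\beta^t$ has the same law for every $t$.

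\begin{itemize}
\item Our main result concerns one channel.

\begin{theorem}\label{T1}
Let $K$ be a normalised random $R$-function. Suppose that $K$ and $K^t$ both have independent widths, for one non-random $t\in\R$. Then $\bar w=\E w_n$ is finite, and one of the following holds:
\begin{enumerate}
\item[(i)] $K(\bar wz)=\tan(z-z_0)$ almost surely, with a real random $z_0$;
\item[(ii)] the function $z\mapsto K(\bar wz)$ has the law of $\mathcal K_\beta$ for some $\beta\in(0,\infty)$.
\end{enumerate}
Conversely, in both cases $K^t$ has independent widths for every $t$.
\end{theorem}

We do not assume that $K$ and $K^t$, or their widths, have the same law. Nor do we assume translation invariance, so this is a statement at fixed energy.

\item By an \emph{$M$-channel $K$-matrix} we mean a meromorphic $M\times M$ function $\mathbf K$ with the following properties. It is Hermitian on the real axis, it has positive definite imaginary part in the upper half-plane, and $\mathbf K(iy)\to i\mathbf 1$. Its polar parts are $\gamma_n\gamma_n^*/(\lambda_n-z)$, where the amplitudes $\gamma_n\in\C^M$ have no zero component. We call $\gamma_n\gamma_n^*$ the residue.

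To change the boundary condition in channel $c$, list that channel first and put
\begin{equation}\label{pivot}
\mathbf K-t\,e_ce_c^T=\begin{pmatrix}F&B\\ C&D\end{pmatrix},\qquad
\mathbf G=\begin{pmatrix}-1/F&B/F\\ C/F&D-CB/F\end{pmatrix}.
\end{equation}
The poles of $\mathbf G$ are the zeros $\mu_m$ of $F=K_{cc}-t$. The corresponding amplitudes are $F'(\mu_m)^{-1/2}(1,-C(\mu_m))$.

\begin{theorem}\label{T2}
Let $\mathbf K$ be a random $M$-channel $K$-matrix, $M\ge2$, whose residues are i.i.d.\ and independent of its poles. Suppose that for each channel $c$ there is a non-random $t$ for which the same is true of $\mathbf G$. Then, after rescaling $z$ and multiplying the channels by non-random phases, one of the following holds:
\begin{enumerate}
\item[(i)] the levels are $\Sine_1$ and the residues are those of standard Gaussian vectors $\gamma_n\in\R^M$;
\item[(ii)] the levels are $\Sine_2$ and the residues are those of standard Gaussian vectors $\gamma_n\in\C^M$.
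\end{enumerate}
Conversely, these two ensembles satisfy the hypothesis for all $c$ and $t$.
\end{theorem}

If $\mathbf K$ is symmetric, as it is under time-reversal invariance, only the GOE case (i) is possible.

\item The levels will be identified through the following averages. Put $a=\beta/2$. Suppose that $K$ has independent widths of law $\chi^2_\beta/\beta$ and that $0$ is almost surely not a level. For real $y,y_j$ define
\begin{equation}\label{Psi}
\varphi(y)=\E\big[e^{iayK(0)}\,\big|\,\lambda\big],\qquad
\Psi_M(y_1,\dots,y_M)=\E\prod_{j=1}^M\varphi(y_j).
\end{equation}
The function $\varphi(y)$ is a regularisation of $\prod_n(1-iy/\lambda_n)^{-a}$. For $\beta=1$ it is the infinite-volume counterpart of the ratio $\det^{1/2}H/\det^{1/2}(H-iy/N)$ studied in \cite{FN}.

\begin{proposition}\label{P3}
For $K=\mathcal K_\beta$, and for distinct non-zero $y_j$,
\begin{equation}\label{PDE}
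y_k(\partial_k^2-a^2)\Psi_M+a\sum_{j\ne k}y_j\,\frac{(\partial_k-\partial_j)\Psi_M}{y_k-y_j}=0,\qquad k=1,\dots,M .
\end{equation}
The $\Psi_M$ form the only family of solutions that are symmetric and continuous on $\R^M$, are smooth on $(\R\setminus\{0\})^M$, vanish at infinity, and satisfy $\Psi_0=1$ and $\Psi_M(y_1,\dots,y_{M-1},0)=\Psi_{M-1}(y_1,\dots,y_{M-1})$.
\end{proposition}

Systems of this kind go back to Kaneko \cite{Kan}. We derive \eqref{PDE} from loop equations. That loop equations determine $\Sine_\beta$ is due to \cite{BH,LE}; we include a short direct argument to keep the proof self-contained.
\end{itemize}

We add two comments on the hypotheses.
\begin{itemize}
\item The normalisation costs nothing in Wigner's setting of a stationary ergodic $R$-function (compare \cite{AW}). Indeed, $S=(K-i)/(K+i)$ is bounded in the upper half-plane and is the Poisson integral of its boundary values. So $S(iy)\to\E S(0)$ almost surely by the ergodic theorem, and $|\E S(0)|<1$ because $S$ is not constant. Hence $K(iy)$ has a non-random limit $\Gamma$ with $\im\Gamma>0$, and $(K-\re\Gamma)/\im\Gamma$ is normalised.

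\item One boundary condition is not enough, since i.i.d.\ gamma widths can be attached to an equidistant spectrum. The mutual independence of the widths cannot be dropped either. The periodic functions $K_N$ of Appendix \ref{appB} are normalised, and their widths are independent of their levels for every boundary condition.
\end{itemize}

\section{Derivation of the main results.}

\subsection{Preliminaries and the equidistant case.}\label{sec1}

Until the end of section \ref{sec5}, $K$ and $t$ satisfy the hypothesis of Theorem \ref{T1}. For an $R$-function $H$, let $d_H(z)$ be the distance from $z$ to the poles of $H$. Nevanlinna's representation gives
\begin{equation}\label{nev}
|H'(z)|\le\frac{\im H(z)}{\im z},\qquad |H(z)|\le|H(i)|\left(1+|z|+\frac{1+|z|^2}{d_H(z)}\right).
\end{equation}

By Vitali's theorem $K(Tz)\to i$ locally uniformly in the upper half-plane as $T\to\infty$. Hence the total width of the levels in $[0,T]$, or in $[-T,0]$, is asymptotic to $T/\pi$. In particular $(w_1+\dots+w_n)/\lambda_n\to1/\pi$ almost surely. By a theorem of Chow and Robbins \cite{CR}, the partial sums of positive i.i.d.\ variables with infinite mean cannot be almost surely asymptotic to any sequence of constants. Conditioning on the levels, we find that $\bar w<\infty$ and $\lambda_n\sim\pi\bar wn$ as $n\to\pm\infty$. The levels of $K^t$ interlace with those of $K$, so $K^t$ has the same mean width. We rescale $z$ so that $\bar w=1$.

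It is convenient to work with
\[
F=K-t,\qquad G=-\frac1F=\frac{K^t+t}{1+t^2}.
\]
Let $\mu_m$ and $v_m=1/F'(\mu_m)$ be the levels and widths of $G$. Let $\nu$ and $\tilde\nu$ be the laws of $w_n$ and $v_m$. Both $F$ and $G$ have independent widths and non-random limits at $i\infty$, and $F=-1/G$. So their roles can be exchanged in what follows.

By \eqref{K}, for a finite set $J$ the function $F-\sum_{n\in J}w_n/(\lambda_n-z)$ depends only on the levels and on the widths outside $J$. Call a change of finitely many $w_n$ to positive values in the support of $\nu$ an \emph{admissible modification}. Fubini's theorem gives the following principle. Suppose that, with positive probability, some admissible modification of $F$ lies in a given event and stays there under small changes of the modified widths. Then that event has positive probability.

\begin{lemma}\label{L1}
Suppose that $\nu$ is not a point mass.

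(a) Almost surely, for each $c\in\R$ there are admissible modifications $F^{(L)}$, involving only indices $|n|\ge L$, such that $F^{(L)}-F\to c$ locally uniformly in $\C$.

(b) Both $\nu$ and $\tilde\nu$ charge every interval $(0,\epsilon)$.
\end{lemma}

\begin{proof}
Take $w_*$ in the support of $\nu$ with $\nu((0,w_*))>0$. The terms $(w_*-w_n)_+/\lambda_n$ tend to zero as $n\to\infty$, and their sum diverges by the law of large numbers. For $c>0$ choose $L'=L'(L)$ so that their sum over $L\le n\le L'$ tends to $c$. Replace $w_n$ by $\max(w_n,w_*)$ in this range. Since $\lambda_n/(\lambda_n-z)\to1$ locally uniformly, (a) follows. For $c<0$ use negative indices.

As $c\to+\infty$, the zero of $F+c$ in $(\lambda_0,\lambda_1)$ tends to $\lambda_0$, and the derivative at that zero tends to infinity. By (a) and the principle above, some $v_m$ is less than $\epsilon$ with positive probability. This proves (b) for $\tilde\nu$. In particular $\tilde\nu$ is not a point mass, and exchanging $F$ and $G$ proves (b) for $\nu$.
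\end{proof}

\begin{lemma}\label{L2}
If $s$ and $\tilde s$ are normalised $R$-functions with unit widths and with levels $(\lambda_n)$ and $(\mu_m)$ respectively, then $s-\tilde s=F'/F$.
\end{lemma}

\begin{proof}
The function $h=s-\tilde s-F'/F$ is entire. By \eqref{nev}, $|h(z)|\le C(1+|z|^2)/|\im z|$ and $h(iy)\to0$. On the circle $|z|=r$ we have $|z^2-r^2|=2r|\im z|$. The maximum principle for $(z^2-r^2)h$ therefore shows that $h$ is a polynomial, and so $h=0$.
\end{proof}

If $\nu$ and $\tilde\nu$ are both point masses, Lemma \ref{L2} applies with $s=K$ and $\tilde s=K^t$. It gives $K'=1+K^2$, which is case (i) of Theorem \ref{T1}. Otherwise, by Lemma \ref{L1}, neither law is a point mass and both charge every interval $(0,\epsilon)$. We assume this from now on.

\subsection{Nearly degenerate pairs of levels.}\label{sec2}

Each gap $(\lambda_n,\lambda_{n+1})$ contains exactly one $\mu_m$, and we describe the gap in two ways. The surroundings of the gap will be controlled by the quantity
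\[
b(H,x)=|x|+|H(i)|+1/d_H(x).
\]

\emph{Description through $F$.} Let $F_n$ be $F$ with its polar parts at $\lambda_n$ and $\lambda_{n+1}$ removed. Put
\[
\delta=\lambda_{n+1}-\lambda_n,\qquad W=w_n+w_{n+1},\qquad p=\frac{w_{n+1}-w_n}{W},\qquad b=b(F_n,\lambda_n).
\]
For each $n$, the pair $(\delta,b)$ is independent of $(w_n,w_{n+1})$.

\emph{Description through $G$.} Put $G_m=G-v_m/(\mu_m-z)$ and $\hat F=-1/G_m$. Let $x$ be the pole of $\hat F$ nearest to $\mu_m$ (the left one in case of a tie), and let $\hat W$ be its width. Put
\[
v=v_m,\qquad u=x-\mu_m,\qquad \hat H=\hat F-\frac{\hat W}{x-z},\qquad \hat b=b(\hat H,x).
\]
For each $m$, the triple $(u,\hat W,\hat b)$ is independent of $v$.

The two descriptions are related by a deterministic lemma, proved in Appendix \ref{appA}.

\begin{lemma}\label{L3}
Fix $R\ge1$ and let $\epsilon$ be small enough, depending on $R$. Suppose that a gap satisfies one of the conditions
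\[
\text{(I)}\quad b,\,W,\,W^{-1}\le R,\ \ \delta\le\epsilon;\qquad\qquad
\text{(II)}\quad \hat b,\,\hat W,\,\hat W^{-1}\le R,\ \ |u|\le\epsilon,\ \ v\le\epsilon^2 .
\]
Then $\delta=O(\epsilon)$ and
\begin{equation}\label{pair}
\begin{gathered}
\hat b=b+O(\epsilon),\qquad \hat W=W+O(\epsilon),\\
u=\delta p+O(\epsilon^2),\qquad 4Wv=\delta^2(1-p^2)+O(\epsilon^3),
\end{gathered}
\end{equation}
with constants depending only on $R$. In particular $\delta^2=u^2+4Wv+O(\epsilon^3)$.
\end{lemma}

These relations become exact only as $\delta\to0$. To use them we must show that small gaps are not too rare. Let $f(\epsilon,R)$ be the expected number of gaps with $\delta\le\epsilon$ and $b\le R$. It is non-decreasing in both arguments. The condition $b\le R$ forces $|\lambda_n|\le R$ and $\lambda_n-\lambda_{n-1}\ge1/R$, so there are never more than $2R^2+1$ gaps satisfying it.

\begin{lemma}\label{L4}
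There are $R_0,\kappa>0$ such that $f(\epsilon,R_0+1)\ge\epsilon^\kappa$ for all small $\epsilon$.
\end{lemma}

\begin{proof}
\emph{Step 1: positivity.} Take $m=1$. The $R$-function $G_1-G_1(\mu_1)$ vanishes at $\mu_1$. Used in place of $G_1$, it gives $u=0$ and finite values of $\hat b$, $\hat W$ and $\hat W^{-1}$. Choose $R$ so that, with positive probability, these three values are less than $R$.

By Lemma \ref{L1}(a) applied to $G$, this function is a limit of admissible modifications of $G_1$. By Hurwitz's theorem $u$, $\hat W$ and $\hat b$ converge along these modifications. Hence, for every $\epsilon>0$, the event $\{|u|<\epsilon;\ \hat b,\hat W,\hat W^{-1}<R\}$ has positive probability. So does the independent event $\{v\le\epsilon^2\}$. Lemma \ref{L3} now shows that $f(\epsilon,R_0)>0$ for all $\epsilon>0$, where $R_0=R+1$.

\emph{Step 2: a convexity inequality.} We claim that there are $c,C>0$ such that, for small $\epsilon$ and $R_0\le R\le R_0+1$,
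\begin{equation}\label{convex}
c\,f(\epsilon,R)^2\le f(\epsilon/64,R+C\epsilon)\,f(8\epsilon,R+C\epsilon).
\end{equation}
Fix $w_*>0$ in the support of $\nu$ and let $\theta=1/512$. Consider the events
\begin{align*}
E_1&=\{|w_n-w_*|<\theta w_*,\ |w_{n+1}-w_*|<\theta w_*\},\\
E_2&=\{w_n<\theta^2w_*,\ |w_{n+1}-w_*|<\theta w_*\}.
\end{align*}
Both have positive probability and imply $0.9w_*<W<2.1w_*$. On $E_1$ we have $|p|\le\theta$, and on $E_2$ we have $1-p^2\le5\theta^2$.

Let $f_1(\sigma)$ be the expected number of gaps with $|u|\le\sigma$, $w_*/2\le\hat W\le3w_*$ and $\hat b\le R+C_1\epsilon$, where $C_1$ is the constant in \eqref{pair}. Let $f_2(\sigma)=\PP(w_*v\le\sigma^2)$. The two independence properties and case (I) of Lemma \ref{L3} give
\[
\PP(E_1)f(\epsilon,R)\le f_1(2\theta\epsilon)f_2(2\epsilon),\qquad
\PP(E_2)f(\epsilon,R)\le f_1(2\epsilon)f_2(2\theta\epsilon).
\]
A gap counted in the product $f_1(\sigma)f_2(\sigma)$ has $u^2+4\hat Wv\le13\sigma^2$. So case (II) gives $f_1(\sigma)f_2(\sigma)\le f(4\sigma,R+C\epsilon)$ for $\sigma\le2\epsilon$. Multiplying the two displayed inequalities and regrouping the factors proves \eqref{convex}.

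\emph{Step 3: iteration.} Let $k_j$ be a random walk with equally likely steps $+2$ and $-1$. Put
\[
R_{j+1}=R_j+C8^{-k_j},\qquad Z_j=R_j-R_0+(4/5)^{k_j}.
\]
Choose $\eta<1$ so small that, whenever $(4/5)^k\le\eta$, the inequality \eqref{convex} applies with $\epsilon=8^{-k}$ and $C8^{-k}\le\frac1{20}(4/5)^k$. Stop the walk when $Z_j$ first exceeds $\eta$. Up to and including that time $R_j\le R_0+1$.

Since $\frac12(\frac{16}{25}+\frac54)+\frac1{20}<1$, the stopped process $Z_j$ is a non-negative supermartingale. Take $k_0$ so large that $Z_0\le\eta/4$. Then the walk is ever stopped with probability at most $1/4$. For large $j$ it is therefore unstopped and has $k_j\ge j/4$ with probability at least $1/2$.

Put $f_*=2(R_0+1)^2+1$. Along the stopped walk, $\log(f(8^{-k_j},R_j)/f_*)$ is non-positive. It is finite at $j=0$ by Step 1, and by \eqref{convex} its expectation decreases by at most a constant in each step. Hence $\frac12\log(f(8^{-j/4},R_0+1)/f_*)\ge-C'j$ for large $j$, which proves the lemma.
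\end{proof}

\subsection{The distribution of the widths.}\label{sec3}

We now show that $\nu$ and $\tilde\nu$ are gamma laws of the same shape.

\emph{Choice of scales.} Put $\kappa'=\kappa+1$, fix $q>4\kappa'$, and let $\chi(b)=\min\{1,(R_0+2-b)_+\}^q$. Define a finite measure on $(0,\infty)$ by
\[
\mathfrak m(I)=\E\sum_{\rm gaps}\chi(b)\,1_{\delta\in I},
\]
and put $m_k=\mathfrak m((2^{-k-1},2^{-k}])$ for $k\in\mathbb Z$. By Lemma \ref{L4}, $m_j\ge2^{-\kappa'j}$ for infinitely many $j>0$. For such $j$, as in the construction of P\'olya peaks, let $k$ maximise $m_k2^{\min\{2\kappa'(k-j),\,j-k\}}$. Then
\[
m_{k+l}\le2^lm_k,\qquad m_{k-l}\le2^{2\kappa'l}m_k\qquad(l\ge0).
\]
The maximum is at least $m_j$, so $m_k\ge2^{-\kappa'j}$ and $k\ge j/2-O(1)$. Thus $\epsilon=2^{-k}$ tends to zero and $m_k\ge c\,\epsilon^{2\kappa'}$. Along a subsequence the measures $\mathfrak m(\epsilon\,\cdot)/m_k$ converge vaguely on $(0,\infty)$ to a measure $\mathfrak m_\infty$, and the displayed bounds give
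\begin{equation}\label{finite}
0<\int\delta^2e^{-\delta^2}\mathfrak m_\infty(d\delta)<\infty .
\end{equation}

\emph{Factorisation.} Let $g$ and $h$ be continuous functions of compact support in $(0,\infty)$ and in $\R\times(0,\infty)$ respectively. We claim that
\begin{equation}\label{limit}
\frac1{m_k}\E\sum_{\rm gaps}\chi(\hat b)\,g\Big(\frac v{\epsilon^2}\Big)h\Big(\frac u\epsilon,\hat W\Big)\ \longrightarrow\
I(g,h):=\int\E\Big[g\Big(\frac{\delta^2(1-p^2)}{4W}\Big)h(\delta p,W)\Big]\mathfrak m_\infty(d\delta),
\end{equation}
where on the right $(p,W)$ is formed from two independent samples of $\nu$.

If we replace $\hat b,\hat W,u,v$ on the left by their leading terms in \eqref{pair}, then \eqref{limit} follows from the independence of $(\delta,b)$ and $(p,W)$ and from vague convergence. It remains to bound the error of this replacement. Whenever the original or the replaced summand is non-zero, Lemma \ref{L3} applies with a fixed multiple of $\epsilon$, and $\delta/\epsilon$ lies in a fixed compact subset of $(0,\infty)$. The number of such gaps is bounded. The arguments of $g$ and $h$ change by $O(\epsilon)$. Separating the cases $\chi(b)\ge\epsilon^{q/2}$ and $\chi(b)<\epsilon^{q/2}$, we also get
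\[
|\chi(\hat b)-\chi(b)|\le C\sqrt\epsilon\,\chi(b)+C\epsilon^{q/2}.
\]
The total error is therefore $o(1)+O(\epsilon^{q/2}/m_k)=o(1)$, which proves \eqref{limit}.

The left side of \eqref{limit} is $\E g(v/\epsilon^2)$ times a quantity that does not depend on $g$. Choose $g_0,h_0\ge0$ with $I(g_0,h_0)>0$. Then $I(g,h)=\alpha(g)\,I(g_0,h)$, where
\begin{equation}\label{alpha}
\alpha(g)=\frac{I(g,h_0)}{I(g_0,h_0)}=\lim\frac{\E g(v/\epsilon^2)}{\E g_0(v/\epsilon^2)} .
\end{equation}
So we have a single measure with two exact product structures. It is the product of $\mathfrak m_\infty(d\delta)$ and the law of $(p,W)$. In the variables $u=\delta p$, $v=\delta^2(1-p^2)/4W$ and $W$, it is the product of $\alpha(dv)$ and a measure in $(u,W)$.

\emph{Solution of the factorisation problem.} Put
\[
r=1-p^2,\qquad S=\delta^2,\qquad X=u^2=(1-r)S,\qquad Y=4Wv=rS .
\]
Multiply the measure by $Ye^{-X-Y}=rSe^{-S}$ and normalise it, which is possible by \eqref{finite}. Under the resulting probability $\mathbb Q$, the variable $S$ is independent of $(r,W)$. Given $W$, the variables $X$ and $Y$ are independent, and the law of $v$ is proportional to $ve^{-4Wv}\alpha(dv)$.

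We condition on $W$ and repeat Lukacs' computation. Let $r_1,r_2$ be the first two conditional moments of $r$. Let $\ell(\tau)$ and $\ell_Y(\tau)$ be the logarithms of the Laplace transforms of $S$ and $Y$; the first does not depend on $W$. Evaluating the means of $Ye^{-\tau S}$ and $Y^2e^{-\tau S}$ with each of the two independence properties gives $\ell_Y'=r_1\ell'$ and $\ell_Y''+\ell_Y'^2=r_2(\ell''+\ell'^2)$. Hence
\[
\ell_Y=r_1\ell,\qquad (r_1-r_2)\ell''=(r_2-r_1^2)\ell'^2 .
\]
Since $p\ne0$ with positive probability, $r_1>r_2$ for a set of $W$ of positive probability. The differential equation then shows that $S$ is either constant or gamma distributed.

If $S$ were constant, then $Y$ would be constant given $W$, and $\alpha$ would be a point mass. Then $(1-p^2)/4W=w_1w_2/(w_1+w_2)^3$ would be almost surely a positive constant. This is impossible, because $w_1$ takes arbitrarily small values.

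So $S$ is gamma distributed, with some shape $a_0$ and rate $\vartheta$. Given $W$, the variable $Y$ is gamma distributed with shape $a_0r_1$ and rate $\vartheta$. Consequently
\begin{equation}\label{alpha2}
\alpha(dv)\propto v^{a_0r_1-2}e^{4W(1-\vartheta)v}\,dv .
\end{equation}
The left side does not depend on $W$, and $W$ is not constant. So $\vartheta=1$ and $r_1$ does not depend on $W$. The conditional moments $\E[r^l|W]=\E[Y^l|W]/\E S^l$ then do not depend on $W$ either. They are those of the beta law with parameters $a_0r_1$ and $a_0(1-r_1)$.

Thus $r$ is independent of $W$ under $\mathbb Q$. The same holds under the original law of $(p,W)$, whose density with respect to $\mathbb Q$ is proportional to $1/r$. Since $w_1$ and $w_2$ are exchangeable, $p$ itself is independent of $W$. By Lukacs' theorem $\nu$ is a gamma law, of some shape $a$.

It follows that $r$ has the beta law with parameters $(a,\frac12)$, and so under $\mathbb Q$ the one with parameters $(a+1,\frac12)$. Hence $a_0r_1=a+1$, and \eqref{alpha2} reads $\alpha(dv)\propto v^{a-1}dv$. Exchanging $F$ and $G$ shows that $\tilde\nu$ is also a gamma law, of some shape $\tilde a$. Then \eqref{alpha} gives $\alpha(dv)\propto v^{\tilde a-1}dv$, so $\tilde a=a$. We put $\beta=2a$.

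\subsection{Loop equations.}\label{sec4}

We now know that the widths $w_n$ of $K$ and $\tilde w_m=(1+t^2)v_m$ of $K^t$ are gamma distributed with shape $a$ and mean $1$. Define
\begin{equation}\label{s}
s(z)=K(z)-\sum_n\frac{w_n-1}{\lambda_n-z}.
\end{equation}
Since $\lambda_n\sim\pi n$, the series converges almost surely, and in mean square given the levels. It tends to zero along the imaginary axis by Abel summation, because the total variation of $\lambda\mapsto\lambda/(\lambda-iy)$ is bounded uniformly in $y$. So $s$ is a normalised $R$-function with unit widths. By \eqref{K} it depends only on the levels, and $s=\E[K|\lambda]$. Define $\tilde s$ from $K^t$ in the same way. Lemma \ref{L2} gives
\begin{equation}\label{ss}
s=\tilde s+F'/F .
\end{equation}

By an \emph{observable} we mean a smooth function $\Phi$ of finitely many integrals $\int s\,d\omega$, where the $\omega$ are complex measures of compact support in $\C\setminus\R$. We require $\Phi$ and its gradient to grow at most polynomially. Values and derivatives of $s$ are integrals of this form. So are their complex conjugates, since $\overline{s(z)}=s(\bar z)$.

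Write $H[z,\zeta]=(H(z)-H(\zeta))/(z-\zeta)$. For non-real $\zeta$ define derivations of observables by the chain rule and
\[
D_\zeta s(z)=\partial_zs[z,\zeta]=\sum_n\frac1{(\lambda_n-\zeta)(\lambda_n-z)^2},\qquad D_\infty s(z)=s'(z).
\]
We shall use the bounds $|s'(z)|\le|s(z)|/|\im z|$ and $|D_\zeta s(z)|\le|s(z)|/|\im z\,\im\zeta|$. Also, by \eqref{nev}, $|s(z)|\le C|s(\zeta)|$ for $z,\zeta$ in a compact subset of $\C\setminus\R$.

\begin{lemma}\label{L5}
All moments of $s(\zeta)$ are finite. With $A=(a-1)s'-a(1+s^2)$, every observable satisfies
\begin{equation}\label{loop}
\E\,D_\zeta\Phi=\E\,A(\zeta)\Phi,\qquad \E\,D_\infty\Phi=0 .
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $\Phi$ vanishes for $|s(\zeta)|>L$. Keep the $\mu_m$ fixed, and regard $\Theta=F(\zeta)\Phi$ as a smooth function of the $\tilde w_m$ by means of \eqref{ss}. Integration by parts for the gamma law gives
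\[
\E\big[\tilde w_m\,\partial\Theta/\partial\tilde w_m\big]=a\,\E[(\tilde w_m-1)\Theta].
\]
Divide by $\mu_m-\zeta$ and sum over $m$. With $\mathcal Y=\sum_m(\mu_m-\zeta)^{-1}\tilde w_m\partial/\partial\tilde w_m$ we obtain
\begin{equation}\label{stein}
\E\,\mathcal Y\Theta=a\,\E\big[(K^t-\tilde s)(\zeta)\,\Theta\big].
\end{equation}

We justify these steps as follows. First, $\E[|K(\zeta)-s(\zeta)|^2\,|\,\lambda]=\im s(\zeta)/(a\im\zeta)$, so $F(\zeta)1_{|s(\zeta)|\le L}$ is square integrable. Next, $\sum_mv_m|\mu_m-z|^{-1}|\mu_m-\zeta|^{-1}\le C|G(z)|$ locally uniformly for non-real $z$. So the series $\mathcal Y\Theta$ is absolutely bounded by $C|F(\zeta)|1_{|s(\zeta)|\le L}$. Finally, the series for $K^t-\tilde s$ converges in mean square on the event $|\tilde s(\zeta)|\le L+1/|\im\zeta|$. By \eqref{nev} and \eqref{ss}, $\Theta$ vanishes outside this event.

Now $\mathcal YG(z)=G[z,\zeta]$, so $\mathcal Y\log F(z)=K[z,\zeta]/F(\zeta)$. Together with \eqref{Kt} and \eqref{ss} this gives
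\[
\mathcal YF(\zeta)=K'(\zeta),\qquad F(\zeta)\,\mathcal Ys(z)=\partial_zK[z,\zeta],
\]
\[
(K^t-\tilde s)F=K'-1-tK-s(K-t).
\]
Given the levels, all three expressions are affine in $K$. Averaging over the $w_n$ in \eqref{stein} therefore replaces $K$ by $s$. The result is the first identity in \eqref{loop}, for $\Phi$ with a cut-off.

To remove the cut-off, let $\im\zeta\ge1$ and $x=|s(\zeta)|^2$. Let $\psi=\psi_0(x/L)$, where $0\le\psi_0\le1$ is smooth, has compact support and equals $1$ near zero. For an integer $l\ge0$ take $\Phi=\overline{s(\zeta)}^{\,2}x^l\psi^{l+2}$. The term $-as^2$ of $A$ contributes $-a(x\psi)^{l+2}$, and the bounds on $s'$ and $D_\zeta s$ give
\[
\E(x\psi)^{l+2}\le C\,\E\big[(x\psi)^{l+3/2}+(x\psi)^{l+1}\big],
\]
with $C$ independent of $L$ and $\zeta$. Hence all moments of $s(\zeta)$ are bounded uniformly for $\im\zeta\ge1$, and they are finite for every non-real $\zeta$. By dominated convergence the first identity holds for all observables.

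Taking $\Phi=1$ shows that $\E A(z)=0$ for all non-real $z$. Taking $\Phi=A(-iT)$ shows that
\[
\E|A(iT)|^2=\E\,D_{iT}A(-iT)=O(T^{-2}).
\]
So the variables $B_T=-iTA(iT)$, $T\ge1$, are bounded in $L^2$. Let $B$ be a weak limit point as $T\to\infty$. The factor $-iT/(\lambda_n-iT)$ has modulus at most $1$ and tends to $1$. Therefore $\E B\Phi=\E D_\infty\Phi$ for every observable. For $\Phi=A(-iT)$ the right side is $\E A'(-iT)=0$. Thus $B$ is orthogonal to every $B_T$, hence to itself. So $B=0$, which is the second identity.
\end{proof}

\subsection{Identification of the levels via Eq.~(\ref{PDE}).}\label{sec5}

Only countably many points of $\R$ are levels with positive probability. A translation of $z$ preserves the hypothesis of Theorem \ref{T1} and the law of $\mathcal K_\beta$. So we may assume that $0$ is almost surely not a level. From \eqref{s} and the characteristic function of the gamma law,
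\begin{equation}\label{phi}
\varphi(y)=\exp\Big(a\int_0^{iy}s(z)\,dz\Big),\qquad |\varphi(y)|=\prod_n\big(1+y^2/\lambda_n^2\big)^{-a/2}.
\end{equation}
In particular $|\varphi|\le1$, $\varphi(0)=1$, and $\varphi(y)\to0$ as $|y|\to\infty$. With the moment bounds of Lemma \ref{L5}, this shows that the $\Psi_M$ satisfy all the side conditions of Proposition \ref{P3}.

Put $z_j=iy_j\ne0$, $\Phi=\prod_j\varphi(y_j)$ and $\mathcal D=D_\infty+\zeta D_\zeta$. Then
\[
\mathcal Ds(z)=\sum_n\frac{\lambda_n}{(\lambda_n-\zeta)(\lambda_n-z)^2},\qquad \mathcal D\log\varphi(y_j)=az_j\,s[z_j,\zeta],
\]
and \eqref{loop} yields
\begin{equation}\label{loop2}
\E\Big[\Phi\Big(a\sum_jz_j\,s[z_j,\zeta]-\zeta A(\zeta)\Big)\Big]=0 .
\end{equation}
The path in \eqref{phi} touches the real axis, so this step needs an approximation. Start the $j$th path at $\sigma z_j$, where $0<\sigma<1$. The exponent has non-positive real part, so the product is then an observable of modulus at most $1$. The $n$th term of $s[z_j,\zeta]$ acquires the factor $(1-\sigma)\lambda_n/(\lambda_n-\sigma z_j)$, which has modulus at most $1$ and tends to $1$ as $\sigma\to0$. Dominated convergence gives \eqref{loop2}.

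Set $\zeta=z_k$ in \eqref{loop2} and use
\[
\partial_k\Phi=ia\,s(z_k)\Phi,\qquad \partial_k^2\Phi=-a\big(s'(z_k)+as(z_k)^2\big)\Phi .
\]
The result is \eqref{PDE}. It holds in particular for $\mathcal K_\beta$, which satisfies the hypothesis of Theorem \ref{T1} by Appendix \ref{appB}.

We prove uniqueness by induction on $M$. Let $\Delta$ be the real or imaginary part of the difference of two solutions, taken with either sign. It vanishes at infinity and, by induction, on the coordinate hyperplanes. If $\Delta$ is positive somewhere, it attains a positive maximum at a point with no zero coordinate.

Divide \eqref{PDE} by $y_k$ and extend it to this point by continuity. The terms with $y_j\ne y_k$ vanish there, since the gradient does. By the symmetry of $\Delta$, a term with $y_j=y_k$ equals $\frac a2(\partial_k-\partial_j)^2\Delta$, which is non-positive. Also $\partial_k^2\Delta\le0$. Hence $a^2\Delta\le0$, a contradiction. This proves Proposition \ref{P3}.

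The variables $\varphi(y)$ are bounded and $\overline{\varphi(y)}=\varphi(-y)$. So the $\Psi_M$ determine the law of $\varphi$, and by \eqref{phi} the law of $s$ and of its poles. The levels of $K$ are therefore $\Sine_\beta$. Its widths were found in section \ref{sec3}, and so by \eqref{K} it has the law of $\mathcal K_\beta$.

The converse follows from Appendix \ref{appB} and from the fact that \eqref{Kt} maps a tangent to a shifted tangent. Theorem \ref{T1} is proved.\qed

\subsection{Several channels.}

Let $\mathbf K$ satisfy the hypothesis of Theorem \ref{T2}. Each $K_{cc}$ has the same levels as $\mathbf K$ and satisfies the hypothesis of Theorem \ref{T1}.

Fix $c$ and use the notation \eqref{pivot}. The relation $(y_1,y_2)=(\mathbf K-te_ce_c^T)(x_1,x_2)$ is equivalent to $(-x_1,y_2)=\mathbf G(y_1,x_2)$. This shows that $\mathbf G$ also has positive definite imaginary part in the upper half-plane. Both $\mathbf K$ and $\mathbf G$ have non-random limits at $i\infty$, so they are given by the matrix analogues of \eqref{K}. As in section \ref{sec1}, their residues have finite means, and after rescaling $z$ we have $\E\gamma_n\gamma_n^*=\mathbf 1$.

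Choose the overall phases so that the amplitudes of $\mathbf K$ and $\mathbf G$ are $(\sqrt{w_n},\xi_n)$ and $(\sqrt{v_m},\tilde\xi_m)$, with $\xi_n,\tilde\xi_m\in\C^{M-1}$. Then
\begin{equation}\label{amp}
\tilde\xi_m=-\sqrt{v_m}\,C(\mu_m),\qquad \xi_n=\sqrt{w_n}\,(C/F)(\lambda_n).
\end{equation}

\emph{Gaussianity.} Condition on $F$, which determines all $\lambda_n,w_n,\mu_m,v_m$. The $\xi_n$ are then independent, and the law of $\xi_n$ depends only on $w_n$. The same holds for the $\tilde\xi_m$ and $v_m$. Put
\[
\rho=\rho_{mn}=\frac{\sqrt{v_mw_n}}{\mu_m-\lambda_n}.
\]
Since $1/v_m=\sum_kw_k/(\lambda_k-\mu_m)^2$, we have $0<|\rho|<1$. By \eqref{amp} and the pole expansions of $C$ and $C/F$, the vector $\eta=\tilde\xi_m-\rho\xi_n$ is independent of $\xi_n$, and $\xi_n-\rho\tilde\xi_m$ is independent of $\tilde\xi_m$. So the linear forms $\rho\xi_n+\eta$ and $(1-\rho^2)\xi_n-\rho\eta$ are independent.

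The Darmois--Skitovich theorem, applied to each real linear functional, shows that $\xi_n$ and $\tilde\xi_m$ are Gaussian vectors in $\R^{2M-2}$. Computing their cross-covariance in two ways shows that their covariance matrices are equal. This common covariance is a function of $w_n$ alone for every $n$, so it is non-random.

This excludes case (i) of Theorem \ref{T1}. The channels share their levels, so that case would hold for all of them, and every $|\gamma_{nb}|$ would equal $1$. The Gaussian vector $\xi_n$ would then be non-random and non-zero, contradicting $\E\gamma_n\gamma_n^*=\mathbf 1$. So in every channel the $w_n$ and the $v_m$ are gamma distributed.

\emph{The conditional means vanish.} Work with one real component at a time, and write
\[
\E[\xi_n|F]=\sqrt{w_n}\,g(w_n),\qquad \E[\tilde\xi_m|F]=\sqrt{v_m}\,h(v_m).
\]
The function $P(w)=wg(w)$ is locally integrable on $(0,\infty)$. Fix the levels and all widths other than $w_1,\dots,w_4$. Let $\mu$ be the zero of $F$ in $(\lambda_2,\lambda_3)$, and put $v=1/F'(\mu)$ and $c_n=1/(\lambda_n-\mu)$. Taking conditional means in \eqref{amp} gives, for almost all $(w_1,\dots,w_4)$,
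\begin{equation}\label{fe}
\sum_{n=1}^4c_nP(w_n)+L(\mu)=-h(v),
\end{equation}
where the function $L$ does not depend on $w_1,\dots,w_4$.

Fixing $\mu$ confines these four widths to a set $\Omega=\{w\in(0,\infty)^4:\sum c_nw_n={\rm const}\}$. On $\Omega$ we have $1/v=\sum c_n^2w_n+{\rm const}$. By Fubini's theorem, \eqref{fe} holds almost everywhere on $\Omega$ for almost every $\mu$. Hence the distributional derivative of $\sum c_nP(w_n)$ vanishes along every vector $d$ with $\sum c_nd_n=\sum c_n^2d_n=0$.

Such a vector $d\ne0$ has at most one zero coordinate, because the $c_n$ are distinct and non-zero. Differentiate along one with $d_1=0$ and then along one with $d_4=0$. We find that a combination of $P''(w_2)$ and $P''(w_3)$ with non-zero coefficients vanishes. Since $c_1<0<c_4$, the pair $(w_2,w_3)$ ranges over all of $(0,\infty)^2$. So $P''$ is constant. The first derivative along the vector with $d_1=0$ now equals $P''\sum c_nd_nw_n$, and this linear form is not constant on $\Omega$. So $P''=0$.

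Thus $wg(w)$ is affine on $(0,\infty)$. The left side of \eqref{fe} is then constant on $\Omega$, so $h$ is constant on some interval. The same argument with $\mathbf K$ and $\mathbf G$ exchanged shows that $g$ is constant on some interval. Hence $g$ is constant everywhere, and $\E\gamma_n\gamma_n^*=\mathbf 1$ gives $g=0$.

\emph{The value of $\beta$.} Drop the index $n$. We have shown that, for each $c$, if the phase of $\gamma$ is chosen so that $\gamma_c>0$, then the other components form a centred Gaussian vector independent of $\gamma_c$. In particular the moduli of any two components are independent. With $\gamma_c>0$ and distinct $b,b'\ne c$, Wick's formula gives
\[
0={\rm Cov}(|\gamma_b|^2,|\gamma_{b'}|^2)=|\E\gamma_b\bar\gamma_{b'}|^2+|\E\gamma_b\gamma_{b'}|^2 .
\]
So all the components are independent.

If $\gamma_b$ has principal variances $\sigma$ and $\sigma'$ in the plane, the Laplace transform of $|\gamma_b|^2$ is $(1+2\sigma\tau)^{-1/2}(1+2\sigma'\tau)^{-1/2}$. By Theorem \ref{T1} this is the transform of a gamma law of shape $\beta/2$. So either $\sigma\sigma'=0$ and $\beta=1$, or $\sigma=\sigma'$ and $\beta=2$. In the first case $\gamma_b$ is a real Gaussian times a non-random phase, and in the second it is a circular complex Gaussian. The same case occurs in every channel, because $\Sine_1\ne\Sine_2$. Multiplying $\gamma$ by an independent uniform sign or phase does not change the residue, and it produces the Gaussian vector of case (i) or (ii).

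\emph{The converse.} For Gaussian amplitudes put $\mathbf K=s\mathbf 1+\sum_n(\gamma_n\gamma_n^*-\mathbf 1)/(\lambda_n-z)$, with $s$ obtained from $\mathcal K_\beta$. It is normalised by the argument following \eqref{s}, and $K_{cc}$ has the law of $\mathcal K_\beta$. So the $v_m$ are i.i.d.\ and independent of the $\mu_m$. Moreover $\tilde\xi_m=\sum_n\rho_{mn}\xi_n$, and
\[
\sum_n\rho_{mn}\rho_{m'n}=\sqrt{v_mv_{m'}}\,F[\mu_m,\mu_{m'}]=\delta_{mm'} .
\]
Hence, given $F$, the $\tilde\xi_m$ are independent standard Gaussian vectors. Theorem \ref{T2} is proved.\qed

\section{Conclusions and open problems}

Within the class of normalised $R$-functions, the Porter--Thomas law and Wigner--Dyson statistics need not be postulated separately. Apart from the equidistant spectrum, they are the only way for the widths to be i.i.d.\ and independent of the levels at two boundary conditions. For any other level statistics, Poisson statistics for example, every change of the boundary condition destroys this independence. With two or more channels and rank-one residues, only the GOE and GUE remain.

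These are classification theorems, and we have not verified their hypothesis for any particular chaotic system. A quantitative version, in which approximate independence implies approximately universal statistics, would help in doing so. It would need a substitute for section \ref{sec3}, which relies on very rare events.

It is also natural to ask what happens if the widths are independent of the levels but not of each other. The periodic functions of Appendix \ref{appB} are then further solutions, and we do not know a complete list. Finally, residues of rank two should lead to the symplectic class, which we have not treated.

\appendix

\section{Proof of Lemma \ref{L3}.}\label{appA}

Write $\mu=\mu_m$. All constants depend only on $R$. The definition of $\hat F$ can be written as
\begin{equation}\label{Fhat}
\frac1{\hat F}=\frac1F+\frac v{\mu-z}.
\end{equation}

\emph{Case (I).} By \eqref{nev} there is a closed disc $\mathbb D$ about $\mu$, of radius depending only on $R$, on which $F_n$ is holomorphic and $|(\mu-z)F_n|\le1/(4R)$. The function
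\[
U(z)=F(z)\,\frac{(\lambda_n-z)(\lambda_{n+1}-z)}{\mu-z}
\]
is holomorphic on $\mathbb D$. It equals $W+(\mu-z)F_n+O(\epsilon)$ on the boundary, and hence throughout $\mathbb D$. So $|U|$ is bounded above and below, and $U=W+O(\epsilon)$ within distance $O(\epsilon)$ of $\mu$.

Put $l=\mu-\lambda_n$ and $l'=\lambda_{n+1}-\mu$. Then
\[
w_n=U(\lambda_n)\,l/\delta,\qquad w_{n+1}=U(\lambda_{n+1})\,l'/\delta,\qquad v=ll'/U(\mu).
\]
This gives $l'-l=\delta p+O(\epsilon^2)$ and the formula for $4Wv$. Furthermore, on $\mathbb D$,
\[
U(z)G_m(z)=z-\mu-(l'-l)+\frac{ll'}{\mu-z}\Big(1-\frac{U(z)}{U(\mu)}\Big)=z-\mu-(l'-l)+O(\epsilon^2).
\]
By Rouch\'e's theorem $G_m$ has exactly one zero in $\mathbb D$. It is $x=\mu+l'-l+O(\epsilon^2)$, and Cauchy's estimate gives $\hat W=1/G_m'(x)=W+O(\epsilon)$.

It remains to compare $b$ and $\hat b$. From \eqref{Fhat}, $\hat F(i)=F(i)+O(\epsilon^2)$, and so $\hat H(i)=F_n(i)+O(\epsilon)$. A pole $z$ of $\hat H$ lies outside $\mathbb D$ and satisfies $F(z)=(z-\mu)/v$. By \eqref{nev},
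\[
\frac{|z-\mu|}v\le C|z-\mu|\Big(1+\frac{|z-\mu|}{d_{F_n}(z)}\Big),
\]
so that $d_{F_n}(z)\le C'v|z-\mu|$. In the same way, a pole $z$ of $F_n$ satisfies $\hat F(z)=(\mu-z)/v$, and therefore $d_{\hat H}(z)\le C'v|z-\mu|$. Hence $d_{\hat H}(\mu)=d_{F_n}(\mu)(1+O(\epsilon^2))$. Both distances exceed the radius of $\mathbb D$, while $x$ and $\lambda_n$ are within $O(\epsilon)$ of $\mu$. Thus $\hat b=b+O(\epsilon)$.

\emph{Case (II).} On a disc $\mathbb D$ about $\mu$, of radius depending only on $R$, the function $\hat U=\hat W+(x-z)\hat H$ is holomorphic with modulus bounded above and below. There $G_m=(z-x)/\hat U$, so
\[
(z-\mu)\hat UG=(z-\mu)(z-x)-v\hat U .
\]
By Rouch\'e's theorem $G$ has exactly two zeros in $\mathbb D$, both within $O(\epsilon)$ of $\mu$. Its only pole in $\mathbb D$ is $\mu$, so by interlacing these zeros are $\lambda_n$ and $\lambda_{n+1}$. Thus $\delta=O(\epsilon)$, and $F_n$ has no pole in $\mathbb D$. By \eqref{Fhat}, $F=\hat F+O(\epsilon^2)$ at $z=i$ and on the boundary of $\mathbb D$. Integration over that boundary gives $W=\hat W+O(\epsilon^2)$. So condition (I) holds with a larger $R$ and with a multiple of $\epsilon$, and the first case applies.\qed

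\section{Existence and invariance of $\mathcal K_\beta$.}\label{appB}

Let $\alpha_0,\dots,\alpha_{N-1}$ be independent and rotation invariant. Let $|\alpha_k|^2$ have the beta law with parameters $1$ and $a(N-k-1)$, and let $|\alpha_{N-1}|=1$. By \cite{KN}, the probability measure on the unit circle with these Verblunsky coefficients is $\sum_j\omega_j\delta_{e^{i\theta_j}}$. Here the $\theta_j$ form the circular $\beta$-ensemble, and $(\omega_j)$ is an independent Dirichlet vector with all parameters equal to $a=\beta/2$. The function
\[
K_N(z)=\sum_{j=1}^N\omega_j\cot(\theta_j/2-z/N)
\]
has levels $N\theta_j/2+\pi N\mathbb Z$ and widths $N\omega_j$.

Put $\zeta=e^{2iz/N}$. Then $S_N=(K_N-i)/(K_N+i)$ equals $\zeta f_0(\zeta)$, where by Geronimus' theorem \cite{Sim}
\[
f_k=\frac{\alpha_k+\zeta f_{k+1}}{1+\bar\alpha_k\zeta f_{k+1}},\qquad f_{N-1}=\alpha_{N-1}.
\]
The map \eqref{Kt} multiplies $S_N$, and hence every $\alpha_k$, by the unimodular constant $(t+i)/(t-i)$. So it preserves the law of $K_N$.

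Averaging the identity
\[
1-|f_k|^2=\frac{(1-|\alpha_k|^2)(1-|\zeta f_{k+1}|^2)}{|1+\bar\alpha_k\zeta f_{k+1}|^2}
\]
over the phase of $\alpha_k$ gives $\E|f_k|^2\le\E|\alpha_k|^2+|\zeta|^2\E|f_{k+1}|^2$. Iterating $\lfloor N/2\rfloor$ times, we get $\limsup_N\E|S_N(iy)|^2\le C/y$.

The $S_N$ lie in a compact set of holomorphic functions. Let $S$ be a limit point in law. Then $\sum_j\E|S(ij^2)|^2<\infty$, so $S(ij^2)\to0$ almost surely. The Schwarz--Pick lemma extends this to $S(iy)\to0$. Thus $i(1+S)/(1-S)$ is a Herglotz function tending to $i$ at $i\infty$, and its law is invariant under \eqref{Kt}. Its spectral measure is the vague limit in law of those of the $K_N$. It therefore consists of the points of $\Sine_\beta$ with independent gamma weights of shape $a$ and mean $1$. This function is $\mathcal K_\beta$.

\section{Consistency between Eq.~(\ref{PDE}) and the distribution of $K_{ab}$.}

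In case (i) of Theorem \ref{T2} we have $a=\frac12$ and $\E e^{irK_{12}(0)}=\Psi_2(r,-r)$. Write $y_1=\sigma+r$ and $y_2=\sigma-r$ with $r>|\sigma|$, and divide the $k$th equation in \eqref{PDE} by $y_k$. The difference of the two equations is
\[
\partial_\sigma\partial_r\Psi_2=-\frac{\sigma}{r^2-\sigma^2}\,\partial_r\Psi_2,
\]
so $\partial_r\Psi_2=(1-\sigma^2/r^2)^{1/2}Q(r)$ for some function $Q$. Differentiating the sum of the two equations in $r$ and setting $\sigma=0$ gives $Q''-Q'/r-Q=0$. Since $\Psi_2$ is bounded, $Q$ is a multiple of $r\mathsf K_1(r)$, where $\mathsf K_j$ denotes the Macdonald function. The values of $\Psi_2$ at zero and at infinity then give
\[
\Psi_2(r,-r)=\frac2\pi\int_r^\infty x\,\mathsf K_1(x)\,dx=\frac2\pi\Big(r\,\mathsf K_0(r)+\int_r^\infty\mathsf K_0(x)\,dx\Big).
\]
This is the characteristic function of an off-diagonal entry of the $K$-matrix that Fyodorov and Nock \cite{FN} found for the GOE.

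\end{document}
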